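# REMEDI with a Learned Base: Exact Consistency, the Number of Components Needed, and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential entropy enters many learning objectives, and neural methods are often used to estimate it. The REMEDI estimator of Nilsson et al. (2024) fits a Gaussian mixture to the data and corrects its cross-entropy with a Donsker–Varadhan critic. It is known to be consistent up to a prescribed precision when the mixture is fixed in advance and the data have a finite second moment. We analyze the estimator when the mixture is learned from the same sample by an arbitrary procedure. Its error turns out to be, asymptotically, the part of the mixture's training loss that exceeds the range of the critic. This gives exact strong consistency without any moment assumption. It also gives necessary and sufficient conditions on the number of mixture components: depending on the tails, one needs two, or of order $\log\log n$, $\log n$, or $n/\log n$. Finally, one tuning of REMEDI is minimax rate-optimal under logarithmic moments and matches the oracle estimator to within $O(n^{-3/4}\log^2 n)$ on piecewise smooth densities. These include discontinuous and Cauchy densities in every dimension.

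## 1. Introduction

Entropy terms appear in representation learning, reinforcement learning and the Information Bottleneck, and they usually have to be estimated from samples. Nilsson et al. (2024) proposed a two-stage method for this task, REMEDI. A Gaussian mixture, the *base*, is trained first. A neural network, the *critic*, then estimates the relative entropy from the data distribution to the base.

Their main theorem (Theorem A.15) concerns a fixed sub-Gaussian base. It states that for each $\varepsilon>0$ there is a compact family of ReLU networks, depending on the unknown distribution, for which the limiting error is almost surely below $\varepsilon$. The theorem does not cover the training of the base, excludes heavy tails, and gives no rate.

This paper makes the following contributions.

- We prove a two-sided finite-sample bound for REMEDI with an arbitrarily trained base and unbounded network weights (Theorem 3.2). It requires only that the integer part of the data have finite entropy. It gives a criterion for convergence to the exact entropy, with tuning that does not depend on the distribution and critic training that takes polynomial time.
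- We determine how many mixture components consistency requires, with a necessary and sufficient condition for each of four kinds of tails (Theorem 3.3).
- We show that adding $O(\log n)$ fixed components to any trained base makes REMEDI strongly consistent under a logarithmic moment, and minimax rate-optimal under higher logarithmic moments (Theorem 3.4).
- We prove a central limit theorem with the oracle variance for piecewise smooth densities, allowing jumps and tails of any polynomial order (Theorem 3.6).

## 2. Related works

Neural estimation through the Donsker–Varadhan formula was introduced by Belghazi et al. (2018) and applied to entropy by Chan et al. (2019). Birrell et al. (2021) prove consistency up to a prescribed precision for Rényi divergences on non-compact spaces. Sreekumar and Goldfeld (2022) prove consistency with growing networks, parametric rates for smooth compactly supported distributions, and bounds on unbounded domains under Orlicz tail conditions. Foss and Lamperski (2025) also account for optimization error. All these analyses concern a fixed pair of distributions. In our setting the second distribution depends on the sample, and the relative entropy may be infinite for every $n$. The logarithmic range of our critics reflects the limitation found by McAllester and Stratos (2020), and clipping was proposed by Song and Ermon (2020).

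Gaussian mixtures alone are used in KNIFE (Pichler et al., 2022). Ghosh et al. (2026) prove a central limit theorem for the maximum likelihood entropy estimate when the data follow a Gaussian location mixture with compactly supported mixing measure. Nguyen (2026) shows that approximation by finite Gaussian mixtures in relative entropy requires a second moment.

Classical estimators are known to be consistent under weak conditions. Györfi and van der Meulen (1987) treat histograms. Devroye and Györfi (2022) show that the nearest neighbor estimator is $L^1$-consistent exactly under a logarithmic moment. The new point here is when a learned mixture with a neural correction is consistent, and at what size. For efficiency, the closest work is Berrett et al. (2019), whose weighted nearest neighbor estimator matches the oracle for smooth densities with more than $d$ moments. Theorem 3.6 needs neither continuity nor that moment condition. Their result is uniform over classes of finite smoothness, so neither result contains the other.

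## 3. Method

### 3.1 Preliminary concepts

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$ and empirical measures $P_n$. We write $Pf=\int f\,dP$ and $L(x)=\log(1+|x|)$. The density of $P$, if it exists, is $p$, and $H(P)=-P\log p$. We set $H(P)=-\infty$ if there is no density.

Let $\mathcal D_j$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-j}$. Put $p_j=2^{jd}P(D)$ on $D\in\mathcal D_j$, and $H_j(P)=-P\log p_j$. Thus $H_0(P)$ is the Shannon entropy of $\lfloor X_1\rfloor$. We use the classes

$$\mathcal P_0=\{P:H_0(P)<\infty\},\qquad \mathcal P_r=\{P:PL^r<\infty\}\quad(r\ge1),$$

$$\mathcal P_{\rm pol}=\{P:\mathbb E|X_1|^\alpha<\infty\text{ for some }\alpha>0\}.$$

They satisfy $\mathcal P_{\rm pol}\subset\mathcal P_r\subset\mathcal P_1\subset\mathcal P_0$, the last inclusion by Lemma C.1.

For $P\in\mathcal P_0$, the difference $H_0-H_j$ is the relative entropy between the restrictions of $P$ and $p_0\,dx$ to $\sigma(\mathcal D_j)$. These increase to the unrestricted relative entropy, so

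$$H_j(P)\downarrow H(P)\in[-\infty,\infty).\tag{1}$$

Let $\pi_1\ge\pi_2\ge\cdots$ be the masses of the cubes of $\mathcal D_0$, and put $\tau(N)=\sum_{k>N}\pi_k\log(1/\pi_k)$. Then $\tau(N)\to0$ for $P\in\mathcal P_0$.

Given a base $Q$ with density $q_n$, the empirical measure $Q_m$ of $m$ draws from it, and a critic $T_n$, the REMEDI estimate is

$$\hat H_n=-P_n\log q_n-\tilde R_{n,m}(T_n),\qquad \tilde R_{n,m}(T)=P_nT-\log Q_me^T.\tag{2}$$

### 3.2 Limitations of the existing analysis

Nilsson et al. take limits in the two terms of (2) separately. For a finite Gaussian mixture $q$, the function $-\log q(x)$ is of order $|x|^2$ at infinity. Hence, for data with finite entropy and infinite second moment, both population terms are infinite. Moreover, once $q_n$ depends on the sample, the law of large numbers no longer applies to the first term. We therefore analyze the two terms together.

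### 3.3 Admissible estimators

In a ReLU network, each hidden unit is the positive part of an affine function of the input and earlier units, and the output is an affine function of all of these. The *size* is the number of hidden units. Fix $b>0$. Let $\mathcal F_n$ consist of the networks of size at most $n^{1/12}$, with output clipped to $[0,b\log n]$. Depth and weights are unrestricted.

Let $j_n=\lfloor\log_2 n/(48d)\rfloor$. Call $D\in\mathcal D_{j_n}$ *heavy* if $P_n(D)\ge n^{-1/16}$. Let $\mathcal S_n$ be the set of step functions $\sum_{D\text{ heavy}}\theta_D\mathbf 1_D$ with $0\le\theta_D\le b\log n$.

**Definition 3.1.** The estimator (2) is *admissible* if the following hold for all large $n$.

- **(A1)** The base $q_n$ is a finite Gaussian mixture, chosen as any measurable function of $X_1,\dots,X_n$ and independent randomness. Its covariances are at least $s_n^2I$, where $s_n\le1$ is deterministic and $\log(1/s_n)=o(\log n)$.
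- **(A2)** Given the data and the base, $Q_m$ is formed from $m=m_n\ge n^{2b+1/2}$ independent draws from $q_n$.
- **(A3)** $T_n\in\mathcal F_n$ and $\tilde R_{n,m}(T_n)\ge\sup_{\mathcal S_n}\tilde R_{n,m}-1/n$.

For example, $b=1/4$ permits $m=n$. The base is not required to be optimal in any sense.

Let $\varphi_\ell$ be the density of $N(0,e^{2\ell}I)$, and let $\bar\varphi_n$ be the average of $\varphi_\ell$ over

$$\ell\in\{k\sqrt{\log n}:1\le k\le\lceil\log n\rceil\}\cup\{2^k:0\le k\le\lceil\log_2n\rceil\}.$$

For large $n$ there are at most $3\log n$ such scales. We call a base *guarded* if $q_n\ge\bar\varphi_n/\log n$. This is a defensive mixture in the sense of Hesterberg (1995), with scales spaced as in universal codes for the integers (Elias, 1975).

### 3.4 Algorithm

The following procedure is admissible and has a guarded base.

1. Fit a Gaussian mixture $\hat q$ by any method that respects the covariance floor.
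2. Set $q_n=(1-1/\log n)\hat q+\bar\varphi_n/\log n$ and draw $m$ points from it.
3. For each heavy $D$, take a closed box $\prod_k[u_k,v_k]\subset D$ containing all data points and base draws that lie in $D$. Put
$$h_D(x)=\Big(1-\lambda\sum_k\big[(u_k-x_k)_++(x_k-v_k)_+\big]\Big)_+,$$
with $\lambda$ so large that $h_D=\mathbf 1_D$ at all $n+m$ points.
4. Maximize $\tilde R_{n,m}(\sum_D\theta_Dh_D)$ over $0\le\theta_D\le b\log n$ by projected gradient ascent, and return (2).

Before clipping, this critic has two hidden layers and size at most $(2d+1)n^{1/16}$. Clipping does not change it at the sample points. The objective is concave in $\theta$, with gradient norm at most $2$, on a set of diameter at most $bn^{1/32}\log n$. The averaged iterate therefore satisfies (A3) after $O(n^3)$ steps. Any further training within $\mathcal F_n$ that increases the objective preserves (A3).

### 3.5 Theoretical results

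The quantity that governs the error is the *excess loss* of the base,

$$\Delta_n(t)=\frac1n\sum_{i=1}^n\big(-\log q_n(X_i)-t\log n\big)_+ .$$

It can be computed from the data.

**Theorem 3.2 (Error of REMEDI).** Let $0<\varepsilon<b$, $\gamma=\min(\varepsilon/2,1/48)$ and $j=\lfloor\gamma\log_2n/d\rfloor$. For any admissible estimator there are $c,C,n_0>0$, not depending on $P$, with the following property. For every $P\in\mathcal P_0$ and $n\ge n_0$, with probability at least $1-n^{-2}$,

$$H(P)+\Delta_n(b+\varepsilon)-Ce_n\ \le\ \hat H_n\ \le\ H_j(P)+\Delta_n(b-\varepsilon)+Ce_n,\tag{3}$$

where $e_n=\tau(\lfloor n^\gamma\rfloor)+n^{-c}$. In particular, if $\Delta_n(b-\varepsilon)\to0$ almost surely, then $\hat H_n\to H(P)$ almost surely.

For a fixed Gaussian mixture with finite cross-entropy, $\Delta_n(t)\to0$ for every $t>0$ by the strong law. This gives the conclusion of Nilsson et al. with zero limiting error. Remark A.3 covers fixed bases of other shapes.

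Say that a sequence of positive integers $K_n$ *suffices* for a class $\mathcal P$ if one admissible estimator, whose base has at most $K_n$ components, satisfies $\hat H_n\to H(P)$ almost surely for every $P\in\mathcal P$.

**Theorem 3.3 (Number of components).** For every $d\ge1$ and $b>0$:

| | Class | $K_n$ suffices if and only if |
|---|---|---|
| (a) | $\mathcal P_{\rm pol}$ | $K_n\ge2$ for all large $n$ |
| (b) | $\mathcal P_r$, $r>1$ | $\limsup_n\,(r^{-K_n}\log n-\log\log n)<\infty$ |
| (c) | $\mathcal P_1$ | $\liminf_n K_n/\log n>0$ |
| (d) | $\mathcal P_0$ | $\liminf_n K_n(\log n)/n>0$ |

If the condition fails, the class contains a single $P$, with bounded density and finite entropy, for which no admissible estimator with at most $K_n$ components converges to $H(P)$ even in probability.

In case (b), put $k_n=\log_r(\log n/\log\log n)$. Then $\lceil k_n\rceil$ components suffice. For any $\delta>0$, a sequence with $K_n\le k_n-\delta$ infinitely often does not.

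For rates, let $\mathcal P_{r,M}$ be the set of $P$ with $PL^r\le M$ and $H_j(P)-H(P)\le Mj^{1-r}$ for all $j\ge1$. The second condition asks only that the histogram bias decay logarithmically in the mesh.

**Theorem 3.4 (Guarded bases).** Let the estimator be admissible with a guarded base.

1. For every $P\in\mathcal P_1$, $\hat H_n\to H(P)$ almost surely.
2. For $r>1$ and $M>0$ there is $C$ such that, for all $t>0$,
$$\limsup_n\sup_{P\in\mathcal P_{r,M}}\operatorname{Prob}\big(|\hat H_n-H(P)|>t(\log n)^{1-r}\big)\le C/t.$$
3. This rate is optimal. For $M\ge M_0(d,r)$, every estimator $\tilde H_n$, of any form, satisfies
$$\liminf_n\sup_{P\in\mathcal P_{r,M}}\operatorname{Prob}\big(|\tilde H_n-H(P)|\ge\tfrac12(\log n)^{1-r}\big)\ge\tfrac12 .$$

**Definition 3.5.** A density is *piecewise smooth* if it equals, almost everywhere, a finite sum of terms $\mathbf 1_Eh$ of the following form. The set $E$ is $\mathbb R^d$ or is defined by finitely many strict polynomial inequalities. The function $h\in C^\infty(\mathbb R^d)$ is nonnegative on $E$ and satisfies, for some $\alpha>0$ and all multi-indices $\beta$,

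$$|\partial^\beta h(x)|\le C_\beta(1+|x|)^{-d-\alpha-|\beta|}.\tag{4}$$

**Theorem 3.6 (Efficiency).** Let the estimator be admissible, with $b\ge1$, $m\ge n^{2b+2}$ and a guarded base of at most $n^{1/13}$ components. Suppose $T_n$ maximizes $\tilde R_{n,m}$ over $\mathcal F_n$ to within $1/n$. If $p$ is piecewise smooth, there is $C$, depending on $p$, such that for all large $n$, with probability at least $1-Cn^{-2}$,

$$\Big|\hat H_n+\frac1n\sum_{i=1}^n\log p(X_i)\Big|\le Cn^{-3/4}\log^2n .$$

Consequently, $\sqrt n\,(\hat H_n-H(P))$ converges in distribution to $N(0,\operatorname{Var}\log p(X_1))$.

The estimator in Theorem 3.6 also satisfies Theorem 3.4, and its tuning uses no knowledge of $\alpha$, $r$ or $M$.

## 4. Examples

### 4.1 Entropy estimation

All the synthetic distributions studied by Nilsson et al. are piecewise smooth. The two moons density is the Gaussian convolution of a compactly supported law, so it satisfies (4). The triangle mixtures are polynomial on each of finitely many boxes, and the uniform ball and cube are constant on their supports. Multiplying these polynomials by a smooth cutoff gives (4). For the two uniform laws the oracle variance is zero, so the total error is $O(n^{-3/4}\log^2n)$ almost surely.

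The multivariate $t$ density with $\nu>0$ degrees of freedom satisfies (4) with $\alpha=\nu$. The theorem of Nilsson et al., with a Gaussian mixture base, needs $\nu>2$, and the efficiency theorem of Berrett et al. needs $\nu>d$. Theorem 3.6 holds for all $\nu>0$.

### 4.2 Information Bottleneck

Consider a fixed Gaussian encoder with bounded means and with covariance eigenvalues in a compact subset of $(0,\infty)$. Differentiating under the integral shows that the latent density satisfies (4). Theorem 3.6 then gives a central limit theorem for the estimate of the latent entropy.

## 5. Conclusion / Future work

A critic of range $b\log n$ repairs a loss of about $b\log n$ at each sample point, and the base is responsible only for the remainder. This determines how large the base must be.

The dimension is fixed throughout, and we have not optimized the constants or the exponents in Definition 3.1. The necessity statements in Theorem 3.3 concern admissible estimators. Theorem 3.6 assumes global optimization of the critic, as does the theorem of Nilsson et al. We do not know whether gradient training achieves the same efficiency.

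## A. Consistency with a learned base

Throughout the appendices, $n$ is large and $q=q_n$. The constants $c,C>0$ may change from line to line.

### A.1 Tools

We use four published results.

- **(F1)** The ReLU networks on $\mathbb R^d$ of size at most $U$ have pseudo-dimension at most $C_dU^3$. This is the $O(WU)$ bound of Bartlett et al. (2019), with $W\le C_dU^2$ parameters.
- **(F2)** Suppose a class has pseudo-dimension at most $V$ and values in an interval of length $M$. For any probability measure $\mu$ and $0<u\le M$, it has an $L^1(\mu)$-cover of radius $u$ by at most $\mathcal N(u)=e(V+1)(2eM/u)^V$ of its members (Haussler, 1995).
- **(F3)** For such a class, $\operatorname{Prob}(\sup_f|P_nf-Pf|>u)\le8\mathcal N(u/8)e^{-nu^2/(128M^2)}$ (Györfi et al., 2002, Theorem 9.1).
- **(F4)** For every $k$ and $\eta\in(0,1)$, each function in the unit ball of $W^{k,\infty}([0,1]^d)$ is uniformly within $\eta$ of a ReLU network of size at most $C_{d,k}\eta^{-d/k}(1+\log(1/\eta))$ (Yarotsky, 2017, Theorem 1).

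Pseudo-dimension does not increase under composition with a fixed monotone function, addition of a fixed function, or multiplication by a fixed indicator. Our classes are parametrized continuously by subsets of Euclidean space, so all suprema may be taken over countable subclasses.

### A.2 Uniform laws of large numbers

Let $N=\lfloor n^\gamma\rfloor$, and let $S$ be the union of $N$ cubes of $\mathcal D_0$ of largest $P$-mass. Call the cubes of $\mathcal D_{j_n}$ *fine*. The set $S$ consists of at most $n^{1/24}$ fine cubes.

**Lemma A.1.** With probability $1-o(n^{-2})$, uniformly in $P$,

$$\sum_{D\subset S\text{ fine}}|P_n(D)-P(D)|\le n^{-1/4},\qquad \sup_{T\in\mathcal F_n}|(P_n-P)(\mathbf 1_ST)|\le n^{-1/4},\tag{5}$$

$$\sup_{T\in\mathcal F_n}|\log Q_me^T-\log Qe^T|\le n^{-1/10}.\tag{6}$$

If $m\ge n^{2b+2}$, the bound in (6) may be replaced by $n^{-3/4}$.

*Proof.* By Hoeffding's inequality, each term of the sum exceeds $n^{-1/3}$ with probability at most $2e^{-2n^{1/3}}$. A union bound gives the first inequality.

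By (F1) and (F2), the classes $\{\mathbf 1_ST\}$ and $\{e^T\}$ have log-covering numbers $O(n^{1/4}\log n)$ at the radii in question. For the second inequality in (5), the exponent in (F3) is of order $n^{1/2}/\log^2n$, which dominates this.

For (6), condition on the data and the base. Since $1\le e^T\le n^b$, the difference of logarithms is at most $|Q_me^T-Qe^T|$. The exponent in (F3) is at least $n^{3/10}/128$ for $u=n^{-1/10}$. It is at least $n^{1/2}/128$ for $u=n^{-3/4}$ and $m\ge n^{2b+2}$. ∎

Since $\pi_k\le1/k$, we have $P(S^c)\log N\le\tau(N)$. Therefore (5) implies

$$\big(P(S^c)+P_n(S^c)\big)\log n\le Ce_n.\tag{7}$$

### A.3 Regularity of the base

The gradient bound in the next proof is known for location mixtures (Jiang and Zhang, 2009).

**Lemma A.2.** Let $A_n=s_n^{-d}=n^{o(1)}$. Under (A1), $q\le A_n$. For each fixed $t>0$, the function $\log(q\vee n^{-t})$ oscillates by at most $n^{-1/(50d)}$ on every fine cube.

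*Proof.* Write $q=\sum_kw_k\phi_k$, and let $\rho_k(x)$ be the Mahalanobis distance from $x$ to the mean of $\phi_k$. Then $\phi_k\le A_ne^{-\rho_k^2/2}$ and $|\nabla\log\phi_k|\le\rho_k/s_n$. Two applications of Jensen's inequality, with weights $w_k\phi_k/q$, give

$$|\nabla\log q|^2\le\frac2{s_n^2}\sum_k\frac{w_k\phi_k}q\log\frac{A_n}{\phi_k}\le\frac2{s_n^2}\log\frac{A_n}q .$$

Thus $\log(q\vee n^{-t})$ has Lipschitz constant $n^{o(1)}$. A fine cube has diameter at most $2\sqrt d\,n^{-1/(48d)}$. ∎

### A.4 The result

*Proof of Theorem 3.2.* We work on the event of Lemma A.1.

**Lower bound.** We may assume $H(P)>-\infty$. Then $\log p$ is $P$-integrable, because $\log p_0$ and $\log(p/p_0)$ are. Put

$$Z=Qe^{T_n}\in[1,n^b],\qquad g=(q\vee n^{-b-\varepsilon})\,e^{T_n}/Z .$$

By (6) and the definition of $\Delta_n$,

$$\hat H_n\ge\Delta_n(b+\varepsilon)-P_n\log g-n^{-1/10}.$$

We have $|\log g|\le C\log n$ everywhere. By Lemma A.2, $\log g-T_n$ is within $n^{-c}$ of a function that is constant on fine cubes and bounded by $C\log n$. Hence (5) and (7) give

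$$-P_n\log g\ge-P(\mathbf 1_S\log g)-Ce_n .$$

Next, $\int_Sg\le1+Nn^{-\varepsilon}\le1+n^{-\varepsilon/2}$. The inequality $\log y\le y-1$ yields

$$P\big(\mathbf 1_S\log(g/p)\big)\le\int_Sg-P(S)\le n^{-\varepsilon/2}+P(S^c).$$

Finally, Jensen's inequality gives $-\int_Dp\log p\le-P(D)\log P(D)$ on each unit cube $D$. Summing over the cubes outside $S$ shows that $-P(\mathbf 1_S\log p)\ge H(P)-\tau(N)$. These inequalities together prove the lower bound.

**Upper bound.** We construct a member of $\mathcal S_n$ to use in (A3). Let $a=(\varepsilon/2)\log n$ and $f=p_j\vee n^{-1}$. Since $j\le j_n$, the function $f$ has a constant value $f_D$ on each fine cube $D$. Also $n^{-1}\le f\le n^\gamma$ and $\int_Sf\le1+N/n$.

Let $G$ be the union of the heavy cubes contained in $S$. For each such cube put

$$M_D=\sup_D\,(q\vee n^{-b+\varepsilon}),\qquad\theta_D=(a+\log f_D-\log M_D)_+ .$$

Let $T^*=\theta_D$ on these cubes and $T^*=0$ elsewhere. We have $\theta_D\le(\varepsilon/2+\gamma+b-\varepsilon)\log n\le b\log n$, so $T^*\in\mathcal S_n$.

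By construction, $qe^{T^*}\le q+e^af\mathbf 1_S$. The function $T^*$ does not depend on the base draws. Hoeffding's inequality therefore gives $Q_me^{T^*}\le Qe^{T^*}+1$, except with probability $e^{-2\sqrt n}$. Consequently,

$$\log Q_me^{T^*}\le\log\big(2+e^a(1+N/n)\big)\le a+n^{-c}.$$

Write $\delta=(-\log q-(b-\varepsilon)\log n)_+$. On a cube $D\subset G$, Lemma A.2 gives

$$a-\log q-T^*\le-\log f+\log(M_D/q)\le-\log f+\delta+n^{-c}.$$

Outside $G$, we have $a-\log q-T^*\le\delta+b\log n$. Moreover, $P_n(S\setminus G)\le n^{1/24-1/16}$. By (A3), (7) and then (5),

$$\hat H_n\le\Delta_n(b-\varepsilon)-P_n(\mathbf 1_S\log f)+Ce_n\le\Delta_n(b-\varepsilon)-P(\mathbf 1_S\log f)+Ce_n .$$

Since $p_j\le f\le n^\gamma$,

$$-P(\mathbf 1_S\log f)\le H_j(P)+P(\mathbf 1_{S^c}\log p_j)\le H_j(P)+\gamma P(S^c)\log n .$$

With (7), this proves (3). The almost sure statement follows from (1) and the Borel–Cantelli lemma. ∎

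**Remark A.3.** Let $q$ be any fixed density with $P|\log q|<\infty$ and finite relative entropy from $P$, and let $T_n$ maximize over $\mathcal F_n$ to within $1/n$. The two uniform bounds of Lemma A.1 hold for this base, also with $S=\mathbb R^d$. Every bounded network belongs to $\mathcal F_n$ for large $n$ after adding a constant. Bounded networks approach the Donsker–Varadhan supremum (Nilsson et al., proof of Theorem A.14). Hence $\hat H_n\to H(P)$ almost surely in this case too.

## B. The number of components

Take $\varepsilon=b/2$ in Theorem 3.2. Strong consistency follows if $\Delta_n(b/2)\to0$ almost surely. Conversely, when $H(P)$ is finite, consistency in probability forces $\Delta_n(2b)\to0$ in probability.

We use two standard consequences of $PL^r<\infty$. Almost surely, for every $c>0$,

$$\max_{i\le n}L(X_i)=o(n^{1/r}),\qquad P_n\big(L^r\mathbf 1\{L>c\log n\}\big)\to0 .\tag{8}$$

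We also use the elementary bound

$$-\log\varphi_\ell(x)\le d\ell+2d\qquad\text{when }L(x)\le\ell.\tag{9}$$

### B.1 Covering the tails

**Lemma B.1.** Let $c_0=b/(4d)$ and $c_0\log n=\ell_1\le\dots\le\ell_K$, with $K=O(\log n)$. Suppose $\ell_{k+1}\le B\ell_k^r$ for $k<K$, and $\ell_K\ge\max_iL(X_i)$. Then the base $K^{-1}\sum_k\varphi_{\ell_k}$ satisfies

$$\Delta_n(b/2)\le Bd\,P_n\big(L^r\mathbf 1\{L>\ell_1\}\big).$$

*Proof.* For large $n$, $\log K+2d\le(b/4)\log n$. By (9), a point with $L\le\ell_1$ has no excess loss. A point with $\ell_k<L\le\ell_{k+1}$ has excess loss at most $d\ell_{k+1}\le BdL^r$. ∎

### B.2 Separated sets need separate components

Put $C_0=8b+16$.

**Lemma B.2.** Let $C_0\log n\le t_1\le\dots\le t_{J+1}\le n^2$. Let $G_0,\dots,G_J$ be sets with $\operatorname{dist}(G_j,G_k)\ge e^{t_k}$ for $j<k$. If $q$ satisfies (A1) and has at most $K$ components, then for all but at most $K$ indices $j$,

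$$-\log q-2b\log n\ge t_{j+1}/4\quad\text{on }G_j.\tag{10}$$

*Proof.* Say that a component $\phi$ *serves* $G_j$ if $\phi(x)>e^{-t_{j+1}/2}$ for some $x\in G_j$. If no component serves $G_j$, then $-\log q\ge t_{j+1}/2$ on $G_j$, which implies (10). It remains to show that a component serves at most one set.

Suppose $\phi$ serves $G_j$ at $x$ and $G_k$ at $y$, where $j<k$. The squared Mahalanobis distances of $x$ and $y$ from the mean are at most $2\log A_n+n^2\le2n^2$. If $\sigma^2$ is the largest eigenvalue of the covariance, then $e^{t_k}\le|x-y|\le3n\sigma$. Therefore

$$\sup\phi\le A_n/\sigma\le3nA_ne^{-t_k}\le e^{-t_k/2}\le e^{-t_{j+1}/2},$$

which contradicts the choice of $x$. ∎

### B.3 The result

*Proof of Theorem 3.3.* **Sufficiency.** We use the critic of Section 3.4 and specify the base. In cases (a)–(c), Lemma B.1 and (8) give $\Delta_n(b/2)\to0$ almost surely for the following scales.

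(a) Take $\ell_2=\ell_1\vee\max_iL(X_i)$. A finite $\alpha$-th moment gives $\max_i|X_i|=o(n^{1/\alpha})$ almost surely. So $\ell_2/\ell_1$ is almost surely bounded, and the lemma applies with $r=1$.

(b) The condition says that $(C\log n)^{r^{K_n}}\ge n$ for some $C\ge1$ and all large $n$. Take $\ell_k=(c_0/C)(C\log n)^{r^{k-1}}$, so that $\ell_{k+1}=(C/c_0)^{r-1}\ell_k^r$. Stop at the first $K$ with $(C\log n)^{r^K}\ge n$. Then $K\le K_n$, $K=O(\log\log n)$ and $\ell_K\ge(c_0/C)n^{1/r}$.

(c) If $K_n\ge\delta\log n$, take $\ell_k=\ell_1e^{(k-1)/\delta}$ for $k\le\lceil\delta\log n\rceil$. The last scale exceeds $n$.

(d) Take $q=\sum_{z\in\mathbb Z^d}P_n(z+[0,1)^d)\,N(z,I)$ if this mixture has at most $K_n$ components, and $N(0,I)$ otherwise. Let $S$ be as in Appendix A, so that $\gamma\le b/4$. By (7), $P_n(S^c)=o(1/\log n)$ almost surely. The number of occupied unit cubes is thus at most $N+nP_n(S^c)=o(n/\log n)$, and the first choice is eventually used.

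A sample point in a unit cube $D$ then has loss at most $2d-\log P_n(D)$. Its excess over $(b/2)\log n$ is at most $\log n$, and is zero unless $P_n(D)<e^{2d}n^{-b/2}$. Hence

$$\Delta_n(b/2)\le\big(P_n(S^c)+e^{2d}Nn^{-b/2}\big)\log n\to0 .$$

**Necessity.** We choose sample sizes $n_1<n_2<\cdots$ and attach a block of cubes to each. In block $i$ write $n=n_i$ and $K=K_{n_i}$. The block is specified by $J\le n$, numbers $t_k$ as in Lemma B.2, and masses $w_1,\dots,w_J$. Its cubes are

$$G_k=G_{k-1}+(\lceil e^{t_k}\rceil+1,0,\dots,0),\quad 1\le k\le J,\qquad\text{where }G_0=[0,1)^d.$$

They are separated as Lemma B.2 requires, and $L\le2t_k$ on $G_k$.

Let $P$ spread mass $w_k$ uniformly on $G_k$, for every block and every $k$, and put the remaining mass uniformly on $G_0$. Masses are added if cubes from different blocks coincide. In each case below, taking $n_i$ large makes the mass of block $i$ at most $2^{-i-1}$. The density is at most $1$ and constant on unit cubes, so $H(P)=H_0(P)\ge0$. In (a)–(c) we take $t_1=C_0\log n$.

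(a) Choose $n_i\ge16^i$ with $K=1$. Let $J=1$, $t_2=\sqrt n$ and $w_1=1/t_2$. The block contributes at most $n^{-1/4}$ to the moment of order $1/(8C_0)$, so $P\in\mathcal P_{\rm pol}$.

(b) Let $J=K$, $t_{k+1}=2^{i+k}t_k^r$ and $w_k=1/t_{k+1}$. The block contributes at most $2^{r-i}$ to $PL^r$, so $P\in\mathcal P_r$. Solving the recursion gives

$$\log t_{K+1}=r^K\Big(\log t_1+\sum_{k=1}^Kr^{-k}(i+k)\log2\Big)\le r^K(\log\log n+C_1i),$$

with $C_1=C_1(r,b)$. Since the condition in (b) fails, we can choose $n_i$ with $r^{-K}\log n-\log\log n\ge(C_1+1)i$. Then $t_{K+1}\le ne^{-i}$.

(c) Let $J=2K$, $t_{k+1}=2^it_k$ and $w_k=1/(Kt_{k+1})$. The block contributes at most $2^{2-i}$ to $PL$, so $P\in\mathcal P_1$. Choose $n_i$ large with $4^{iK}\le n^{1/4}$. Then $1/w_J=K4^{iK}t_1\le\sqrt n$.

In these three cases $w_k\ge2w_{k+1}$, and $nw_J\to\infty$ as $i\to\infty$. By Chebyshev's inequality, the probability that $P_n(G_k)<w_k/2$ for some $1\le k\le J$ is at most $\sum_k4/(nw_k)\le8/(nw_J)\to0$. Also $P_n(G_0)\ge1/4$ with probability tending to one.

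Suppose these lower bounds on the empirical masses hold. If $G_0$ satisfies (10), then $\Delta_n(2b)\ge t_1/16\ge1/8$. Otherwise at least $J+1-K$ of the other cubes satisfy (10), and each contributes at least $w_kt_{k+1}/8$ to $\Delta_n(2b)$. In each of the three cases the total is again at least $1/8$.

(d) Let $J=\lfloor2^{-i}n/\log n\rfloor$, and choose $n_i$ with $J\ge2K$. Take $t_k=n^2$ and $w_k=1/n$ for all $k$. The block contributes at most $J(\log n)/n\le2^{-i}$ to $H_0(P)$, so $P\in\mathcal P_0$. The expected number of empty cubes among $G_1,\dots,G_J$ is at most $J/e$. By Markov's inequality, more than $J/2\ge K$ of them are occupied with probability at least $1-2/e>1/4$. One of these satisfies (10), and then $\Delta_n(2b)\ge n/4$.

In all four cases, $\operatorname{Prob}(\Delta_{n_i}(2b)\ge1/8)\ge1/4$ for large $i$, however the base is chosen. The lower bound in (3) rules out consistency in probability. ∎

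## C. Guarded bases

By (9), a guarded base satisfies, uniformly in $x$,

$$-\log q(x)\le\begin{cases}2dL(x)+o(\log n),&L(x)\le n,\\ dL(x)+o(\log n),&L(x)\le(\log n)^{3/2}.\end{cases}\tag{11}$$

The first line uses the scales $2^k$, and the second uses the scales $k\sqrt{\log n}$.

**Lemma C.1.** If $P\in\mathcal P_r$ with $r\ge1$, then $P\in\mathcal P_0$ and $\tau(N)\le C_{d,r}(1+PL^r)(\log N)^{1-r}$ for $N\ge2$.

*Proof.* Enumerate the unit cubes by distance from the origin. On the $k$-th cube, $\log k\le C+dL$. Rearranging the masses in decreasing order can only decrease the mean of $\log^rk$, so $\sum_k\pi_k\log^rk\le C(1+PL^r)$. The inequality $\log y\le y$ gives $\pi_k\log(1/\pi_k)\le2\pi_k\log k+k^{-2}$. Sum this over $k>N$, using $\log k\le(\log N)^{1-r}\log^rk$. ∎

*Proof of Theorem 3.4.* When $\max_iL(X_i)\le n$, the first line of (11) gives

$$\Delta_n(b/2)\le2d\,P_n\big(L\mathbf 1\{L>b\log n/(8d)\}\big).\tag{12}$$

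Part 1 follows from (8) and Theorem 3.2.

For part 2, the condition $\max_iL(X_i)\le n$ fails with probability at most $Mn^{1-r}$. The right side of (12) has mean $O((\log n)^{1-r})$. In (3), the terms $H_j(P)-H(P)$ and $e_n$ have at most this order, by the definition of $\mathcal P_{r,M}$ and Lemma C.1. Markov's inequality proves the claim.

For part 3 we hide entropy in unobserved cubes, a device familiar from the discrete case (Antos and Kontoyiannis, 2001; McAllester and Stratos, 2020). Let $w=(\log n)^{-r}$ and $D_z=[0,1)^d+(z,0,\dots,0)$. For nonempty $A\subset\{1,\dots,n^4\}$, let $P_A$ put mass $1-w$ uniformly on $D_0$ and mass $w$ uniformly on $\bigcup_{z\in A}D_z$. Then $P_AL^r\le\log^r(1+\sqrt d)+5^r$, and for all $j$,

$$H_j(P_A)=H(P_A)=-(1-w)\log(1-w)-w\log w+w\log|A| .$$

Compare the full set $A$ with a uniformly random subset of size $n^3$. The entropies differ by $(\log n)^{1-r}$. Condition on which observations fall outside $D_0$. In both experiments their labels $z$ are distinct with probability at least $1-1/n$, and given this they form a uniformly random tuple of distinct labels. The two laws of the sample are therefore within $1/n$ in total variation. An estimate with error below $\frac12(\log n)^{1-r}$ identifies the experiment, so the two error probabilities sum to at least $1-1/n$. ∎

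## D. Efficiency

### D.1 A uniform likelihood inequality

The next lemma says that a small family of densities cannot fit the sample much better than the true density. The principle is classical (see Barron and Cover, 1991). The proof uses the offset symmetrization of Liang et al. (2015).

**Lemma D.1.** Let $\mathcal G$ be a class of functions with values in $[-M,M]$ and pseudo-dimension at most $V$, where $M,V\ge1$. Suppose $Pe^g\le1+\eta$ for all $g\in\mathcal G$. Then, with probability at least $1-n^{-2}$,

$$\sup_{g\in\mathcal G}P_ng\le\eta+CMV\log(Mn)/n .$$

*Proof.* Let $\omega=1/(M+2)$ and $\lambda=\omega/8$. For $t\ge-M$ we have $e^t-1\ge t+\omega t^2$; for negative $t=-x$ this follows from $(2+x)e^{-x}\ge2-x$. Thus $P(g+\omega g^2)\le\eta$. With an independent copy $X_1',\dots,X_n'$ of the sample, Jensen's inequality gives

$$\mathbb E\,e^{\lambda n\sup_g(P_ng-\eta)}\le\mathbb E\,e^{\lambda W},\qquad W=\sup_g\sum_i\big[g(X_i)-g(X_i')-\omega g(X_i')^2\big].$$

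Swap $X_i$ and $X_i'$ according to independent random signs $\sigma_i$. This preserves the law of $W$. With $x=g(X_i)$ and $y=g(X_i')$, the $i$-th summand becomes

$$-\tfrac\omega2(x^2+y^2)+\sigma_i(x-y)\big(1+\tfrac\omega2(x+y)\big).$$

The coefficient of $\sigma_i$ has square at most $8(x^2+y^2)$. The mean over $\sigma_i$ of the exponential of $\lambda$ times the summand is therefore at most

$$\exp\big((4\lambda^2-\lambda\omega/2)(x^2+y^2)\big)=1 .$$

Given the $2n$ points, take an $L^1$-cover of radius $1/n$ for their empirical measure. Each summand is $3$-Lipschitz in each of $x$ and $y$, so passing to the cover changes $W$ by at most $6$. By (F2), $\mathbb E e^{\lambda W}\le e^{6\lambda}e(V+1)(4eMn)^V$. Markov's inequality finishes the proof. ∎

### D.2 Approximation by networks

Write $\operatorname{clip}_{[u,v]}$ for projection onto $[u,v]$. The constructions below follow Yarotsky (2017); see Petersen and Voigtlaender (2018) for piecewise smooth functions on a cube.

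**Lemma D.2.** As $\eta\to0$, networks of size $\eta^{-o(1)}$ achieve error $\eta$ in each of the following tasks.

1. Uniform approximation on $\mathbb R^d$ of a function $h$ satisfying (4).
2. Uniform approximation on $\mathbb R$ of $\log\circ\operatorname{clip}_{[u,v]}$, where $\eta^{C}\le u\le v\le\eta^{-C}$ and $C$ is fixed.
3. Approximation in $L^1(\mathbb R^d)$ of a piecewise smooth density.

*Proof.* Since $k$ is arbitrary in (F4), size $\eta^{-o(1)}$ gives error equal to any fixed power of $\eta$, for functions on a fixed cube with fixed bounds on derivatives of every order.

(1) Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and supported in $(-2,2)^d$. Put $h_0=h\chi$ and $h_k(x)=h(x)[\chi(2^{-k}x)-\chi(2^{1-k}x)]$. The sum of the first $O(\log(1/\eta))$ terms is within $\eta/2$ of $h$. By (4), the functions $h_k(2^k\cdot)$ are supported in $(-2,2)^d$, with derivatives bounded uniformly in $k$. Approximate each to within $\eta^2$ on $[-2,2]^d$, and clip its input to that cube. Rescaling and summing proves the claim.

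(2) Take $J=O(\log(1/\eta))$ with $[u,v]\subset[2^{-J},2^J]$. On the latter interval,

$$\log t=-J\log2+\sum_{k=-J}^{J-1}\log\operatorname{clip}_{[1,2]}(2^{-k}t).$$

Approximate the logarithm on $[1,2]$ to within $\eta^2$.

(3) It suffices to approximate one term $\mathbf 1_Eh$ to within $C\eta$. Let $E=\{\psi_1>0,\dots,\psi_k>0\}$, where the $\psi_l$ are nonzero polynomials of degree at most $\nu\ge1$. Put $M=1+\sup|h|$, $R=\eta^{-1/\alpha}$ and $t=(\eta/R^d)^\nu$. The integral of $|h|$ outside $[-R,R]^d$ is at most $C\eta$.

On this cube, take networks with $|\hat h-h|\le\eta/R^d$ and $|\hat\psi_l-\psi_l|\le t$. They have size $\eta^{-o(1)}$, by part 1 and by (F4) applied to $R^{-\nu}\psi_l(R\,\cdot)$. Define the network

$$f=\Big(\min\big\{\hat h,\ M\hat\psi_1/t,\dots,M\hat\psi_k/t,\ M(R-|x|_\infty)/t\big\}\Big)_+ .$$

It vanishes outside the cube and is bounded by $M$. At points where $R-|x|_\infty>t$ and all $|\psi_l|>2t$, we have $|f-\mathbf 1_Eh|\le\eta/R^d$.

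It remains to bound the volume of the other points of the cube. For a convex body $B$ and a measurable $B'\subset B$, the inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_B|\psi_l|\le\big(4d\operatorname{vol}B/\operatorname{vol}B'\big)^\nu\sup_{B'}|\psi_l| .$$

Hence the part of the cube where $|\psi_l|\le2t$ has volume at most $CR^dt^{1/\nu}=C\eta$. The boundary layer has volume at most $CR^{d-1}t\le C\eta$. ∎

### D.3 The result

*Proof of Theorem 3.6.* For some $\alpha>0$ we have $p(x)\le C(1+|x|)^{-d-\alpha}$. Put $C_2=3+3d/\alpha$, $\kappa=n^{-C_2-1}$ and

$$\mathcal X_n=\{x:|x|\le n^{3/\alpha},\ p(x)\ge n^{-C_2}\}.$$

Then $P(\mathcal X_n^c)\le Cn^{-3}$. The second line of (11) gives

$$q\ge n^{-1/8}p\ge\kappa\quad\text{on }\mathcal X_n.\tag{13}$$

The base has the form $\sum_kc_k\exp(-|\Sigma_k^{-1/2}(x-\mu_k)|^2/2)$, with $c_k\ge0$ and $\sum_kc_k\le A_n\le n$. Use Lemma D.2(1) to approximate $e^{-|z|^2/2}$ to within $\kappa/(2n^2)$. This approximates $q$ to within $\kappa/(2n)$. Compose the result with an approximation of $\log\circ\operatorname{clip}_{[\kappa,n]}$ to within $1/(2n)$. We obtain a network $u$ of size at most $n^{1/13+o(1)}$ with

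$$|u-\log(q\vee\kappa)|\le1/n\quad\text{on }\mathbb R^d.$$

Lemma D.2 also gives deterministic networks $f$ and $v$ of size $n^{o(1)}$ with

$$\|f-p\|_{L^1}\le n^{-4},\qquad|v-\log\operatorname{clip}_{[\kappa/n,\,n]}(f)|\le1/n .$$

By Markov's inequality, $P(|f-p|>p/n)\le n^{-3}$. With probability at least $1-Cn^{-2}$, therefore, every $X_i$ lies in $\mathcal X_n$ and satisfies $|f(X_i)/p(X_i)-1|\le1/n$, and (6) holds with the bound $n^{-3/4}$. We work on this event.

**Upper bound.** Let $a=\frac34\log n$ and $T^*=\operatorname{clip}_{[0,b\log n]}(a+v-u)\in\mathcal F_n$. Where $f\le\kappa/n$, we have $T^*=0$. Elsewhere, $qe^{T^*}\le q\vee e^{a+2/n}f$. Hence

$$\log Qe^{T^*}\le\log\big(1+e^{a+2/n}\|f\|_{L^1}\big)\le a+Cn^{-3/4}.$$

At the data points, $a+v-u=a+\log(p/q)+O(1/n)$. By (13) this is below $b\log n$, so $T^*\ge a+\log(p/q)-C/n$ there. Comparing $T_n$ with $T^*$ gives

$$\hat H_n\le-P_n\log p+Cn^{-3/4}.$$

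**Lower bound.** Let $\tilde p=qe^{T_n}/Qe^{T_n}$, which is a probability density, and put

$$h=u+T_n-\log Qe^{T_n}-1/n .$$

This is a network of size at most $3n^{1/12}$. On $\mathcal X_n$ it satisfies $h\le\log\tilde p\le h+2/n$ and $|h-\log p|\le C\log n$. In particular, $\int_{\mathcal X_n}e^h\le1$.

Let $\mathcal G$ be the class of all functions $(h'-\log p)\mathbf 1_{\mathcal X_n}$ that are bounded by $C\log n$ in absolute value, where $h'$ is a network of size at most $3n^{1/12}$ with $\int_{\mathcal X_n}e^{h'}\le1$. This class is deterministic, and by (F1) it has pseudo-dimension $O(n^{1/4})$. Each member satisfies $Pe^g\le1+P(\mathcal X_n^c)\le1+Cn^{-3}$. Lemma D.1 gives $P_n(h-\log p)\le Cn^{-3/4}\log^2n$, outside a further event of probability $n^{-2}$. Therefore

$$\hat H_n\ge-P_n\log\tilde p-n^{-3/4}\ge-P_n\log p-Cn^{-3/4}\log^2n .$$

Finally, the envelope on $p$ implies $P\log^2p<\infty$. The limit law follows from the central limit theorem for $-P_n\log p$ and Slutsky's lemma. ∎
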